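\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}
\title[Potentials for finitely additive marginals]{Kantorovich potentials for finitely additive marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_1,\ldots,\mu_n$, $n\ge2$, be finitely additive probabilities on $\sigma$-fields. If they are $\sigma$-additive, a theorem of Rigo characterizes the optimal finitely additive couplings through a potential, that is, a maximizer of the dual problem. For bounded measurable costs, we determine how far this extends to other marginals. Every such cost has a potential if and only if there are no $i\ne j$ such that $\mu_i$ has infinite range and $\mu_j$ is not $\sigma$-additive. Otherwise, potentials are missing for all costs at uniform distance less than $1/2$ from a certain indicator. If the dual constraint is imposed only in measure under each coupling, the exact criterion is a numerical inequality between the additivity defects of the marginals. Finally, for any set $J$ of indices, a given bounded cost has a potential for all marginals which are $\sigma$-additive outside $J$ if and only if it omits an explicit infinite configuration. The case $J=\emptyset$ is Kellerer's attainment theorem for bounded costs.
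\end{abstract}

\maketitle

\section{Introduction}

The usual way to recognize an optimal coupling is to exhibit a solution of the dual problem. Rigo \cite{RIGO} showed that this method still works for finitely additive couplings. His theory, however, is confined to $\sigma$-additive marginals. In this paper we find exactly when that restriction can be removed, for bounded costs, both in terms of the marginals and in terms of the cost.

As in \cite{RIGO}, we write {\em f.a.p.} for finitely additive probability, reserve {\em probability measure} for the $\sigma$-additive case, and let $P(f)=\int f\,dP$.

\subsection{The framework}
Let $I=\{1,\ldots,n\}$ with $n\ge2$. For $i\in I$, let $\mu_i$ be a f.a.p.\ on a measurable space $(\Omega_i,\mathcal A_i)$. Denote by $(\Omega,\mathcal A)$ the product measurable space, by $\pi_i$ the projections, and by $M$ the set of f.a.p.'s on $\mathcal A$ with marginals $\mu_1,\ldots,\mu_n$. Throughout, {\em a cost is a bounded $\mathcal A$-measurable function $c:\Omega\to[0,\infty)$}. Put
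$$v(c)=\inf_{Q\in M}Q(c)$$
and call $P\in M$ optimal if $P(c)=v(c)$. Let $L$ be the set of functions $f=\oplus_if_i=\sum_if_i\circ\pi_i$ with $f_i$ real, measurable and $\mu_i$-integrable. For $f\in L$, let $T(f)=\sum_i\mu_i(f_i)$, so that $Q(f)=T(f)$ for every $Q\in M$.

When the $\mu_i$ are probability measures, Theorems 2--4 of \cite{RIGO} give the following.
\begin{itemize}
\item[(i)] An optimal $P\in M$ exists.
\item[(ii)] $P\in M$ is optimal if and only if some $f\in L$ satisfies $f\le c$ and $P(c>f+\epsilon)=0$ for all $\epsilon>0$.
\item[(iii)] $v(c)=\sup\{T(f):f\in L,\ f\le c\}$.
\end{itemize}
Statements (i) and (iii) hold for arbitrary marginals, by the Hahn--Banach theorem. Statement (ii) rests on a theorem of Kellerer \cite[Theorem 2.21]{KEL}, which uses $\sigma$-additivity. It is true precisely when $c$ has a {\em potential}, meaning a function $f\in L$ such that
$$T(f)=v(c)\quad\text{and}\quad f\le c.$$
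Less is needed to certify optimality. Call $f\in L$ a {\em weak potential} if
$$T(f)=v(c)\quad\text{and}\quad Q(f>c+\epsilon)=0\ \text{ for all }Q\in M\text{ and }\epsilon>0.$$
If $f$ is a weak potential, the optimal couplings are again those $P\in M$ with $P(c>f+\epsilon)=0$ for all $\epsilon>0$.

\subsection{Results and earlier work}\label{content}
Our first result is a converse of Kellerer's theorem. Every cost has a potential if and only if there are no $i\ne j$ such that $\mu_i$ has infinite range and $\mu_j$ is not $\sigma$-additive (Theorem \ref{strong}). Thus, as soon as two marginals take infinitely many values, (ii) holds for all costs {\em only} in the setting of \cite{RIGO}. Moreover, the failure cannot be repaired by a small uniform change of the cost.

For weak potentials the answer is quantitative. The {\em defect} of a countable measurable partition $(F_k)$, under a f.a.p.\ $\mu$, is the number $1-\sum_k\mu(F_k)$. Say that the partition is {\em dense} if, for measurable $A$,
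$$\mu(A\cap F_k)=0\text{ for all }k\quad\Longrightarrow\quad\mu(A)=0.$$
With $\inf\emptyset=\infty$, define
\begin{gather*}
\kappa(\mu)=\inf\{\delta>0:\delta\text{ is the defect of a dense partition}\},\\
\beta(\mu)=\begin{cases}\text{the largest defect of a partition}&\text{if $\mu$ has finite range,}\\ \infty&\text{otherwise.}\end{cases}
\end{gather*}
Then every cost has a weak potential if and only if
\begin{equation}\label{crit}
\kappa(\mu_i)\ge\sum_{j\ne i}\beta(\mu_j)\qquad\text{for all }i\in I,
\end{equation}
where $\infty\ge\infty$ is allowed (Theorem \ref{weak}).

Next, we fix the cost and let the marginals vary. Let $J\subset I$. A {\em $J$-ladder} for $c$ is a sequence $\omega^1,\omega^2,\ldots\in\Omega$ such that, for some $a<b$ and some enumeration $j_1,\ldots,j_r$ of $J$,
\begin{gather}
c(\omega^k)\le a\quad\text{for all }k,\notag\\
c(\omega_1^{k_1},\ldots,\omega_n^{k_n})\ge b\quad\text{whenever}\quad\max_{i\notin J}k_i<k_{j_1}<\ldots<k_{j_r}.\label{ladder}
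\end{gather}
Here $\max\emptyset=0$. Theorem \ref{cost} states that $c$ has a potential for all marginals which are $\sigma$-additive outside $J$ if and only if $c$ has no $J$-ladder. The same condition governs weak potentials. If $J=\emptyset$, the indices in \eqref{ladder} are unrestricted, so no ladder exists and one recovers Kellerer's theorem for bounded costs.

The closest earlier facts we know are the following. For $c=1(\pi_1\ne\pi_2)$ on $\mathbb N^2$, a potential exists if and only if $\mu_1-\mu_2$ has an exact Hahn decomposition, and it is classical that such a decomposition may be missing \cite{BRBR}. So the mere possibility of failure is not new; our contribution is the three characterizations. For duality with finitely additive couplings, see \cite{RR} and \cite{RIGO}. For $\sigma$-additive marginals and unbounded costs, dual attainment is studied in \cite{BLS} and \cite{BS}. Potentials for repulsive costs, when mass escapes to infinity, appear in \cite{BBCD}; compare Example \ref{pair}. The case $\kappa(\mu)=\infty$ is tied to completeness of $L_1(\mu)$, for which see \cite{BBR} and \cite{BFPR}. Finally, the absence of ladders is a one-sided relative of Grothendieck's double limit condition \cite{GRO}, and Theorem \ref{cost} is in the spirit of James' theorem \cite{JAMES}. One step of its proof is borrowed from the proof of Simons' inequality \cite{OJA}, \cite{SIM}.

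\section{Preliminaries}

We write $B(S,\mathcal E)$ for the bounded measurable real functions on a measurable space $(S,\mathcal E)$. Integrals are as in \cite[Section 2.1]{RIGO}. After rescaling, {\em we assume $0\le c\le1$ in the proofs}. The set $\mathbb N=\{1,2,\ldots\}$ carries its power set, and $\rho$ is the probability measure with $\rho\{k\}=2^{-k}$. A f.a.p.\ on $\mathbb N$ is {\em diffuse} if it vanishes on finite sets.

\subsection{Couplings and duality}
Any f.a.p.\ extends to the power set. Hence products of f.a.p.'s can be defined by iterated integration, in any prescribed order, and $M\ne\emptyset$. Also, if a non-negative finitely additive measure $R$ on $\mathcal A$ has marginals bounded by $\mu_1,\ldots,\mu_n$, then $R\le Q$ for some $Q\in M$. It suffices to add to $R$ a suitably normalized product of the remainders.

We recall the proof of (i) and (iii). Let $L_b$ be the set of $\oplus_if_i\in L$ with all $f_i$ bounded. The functional $g\mapsto\sup\{T(f):f\in L_b,\ f\le g\}$ is superlinear on $B(\Omega,\mathcal A)$. It is therefore dominated by a linear functional which agrees with it at $c$. The latter is positive and equals $T$ on $L_b$, so it is the integral with respect to some $P\in M$. Thus
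\begin{equation}\label{dual}
v(c)=P(c)=\sup\{T(f):f\in L_b,\ f\le c\}.
\end{equation}

\subsection{Potentials}
If $f$ is a weak potential and $Q\in M$, then $Q((f-c)^+)=0$, so that $Q(c)-v(c)=Q(\abs{c-f})$. Hence,
\begin{equation}\label{slack}
P\in M\text{ is optimal}\quad\Longleftrightarrow\quad P(\abs{c-f})=0.
\end{equation}
For $\mu_i(A)>0$, let $\esssup_Af_i=\inf\{t:\mu_i(A\cap\{f_i>t\})=0\}$. A product coupling charges every rectangle whose sides have positive mass. Therefore, a weak potential satisfies
\begin{equation}\label{rect}
\sum_i\esssup_{A_i}f_i\le\sup_{A_1\times\ldots\times A_n}c\qquad\text{if }\mu_i(A_i)>0\text{ for all }i.
\end{equation}

Suppose now that $f\in L$, $f\le c$ and $T(f)\ge0$. The numbers $s_i=\sup f_i$ have sum in $[0,1]$. After moving constants between the $f_i$, they all lie in $[0,1/n]$. The functions $f_i'=(f_i\wedge s_i)\vee(-1)$ then satisfy $f'\le f\vee0$ and $T(f')\ge T(f)$. By \eqref{rect}, the same truncation applies to a weak potential, with essential suprema. So potentials and weak potentials will be taken in $L_b$. In addition, there is always a {\em maximizing sequence}, by which we mean $f^m=\oplus_if_i^m$ with
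$$\abs{f_i^m}\le1,\qquad f^m\le c,\qquad T(f^m)\to v(c).$$

\subsection{Classes and atoms}\label{atoms}
Given $c$, choose countably generated $\sigma$-fields $\mathcal A_i^0\subset\mathcal A_i$ such that $c$ is $\otimes_i\mathcal A_i^0$-measurable. The atoms of $\mathcal A_i^0$ will be called {\em classes}. They belong to $\mathcal A_i$, and $c$ is constant on each product of classes.

If $\mu_i$ has infinite range, there are infinitely many disjoint sets of positive mass. If $\mu_i$ has finite range, we fix a finite partition of $\Omega_i$ into {\em atoms}, namely sets of positive mass on which the conditional f.a.p.\ is $0$--$1$ valued. Call an atom {\em regular} if that conditional f.a.p.\ is $\sigma$-additive. The mass of a regular atom is carried by a single class, whereas an irregular atom is a countable union of null sets. In particular, $\beta(\mu_i)$ is the total mass of the irregular atoms.

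\section{Marginals for which all costs have potentials}

\subsection{Results}
The first lemma explains the role of $\kappa$. Its last assertion is a version of known completeness criteria; see \cite{BBR}.

\begin{lem}\label{mono}
Let $\mu$ be a f.a.p.\ on $(S,\mathcal E)$ and let $g_1\le g_2\le\ldots\le h$ belong to $B(S,\mathcal E)$. Then either $\mu(\abs{g_m-g})\to0$ for some measurable $g$ with $g_1\le g\le h$, or there is $\epsilon>0$ such that
$$\mu(g_m\le h-\epsilon)\ge\kappa(\mu)\qquad\text{for all }m.$$
If $\kappa(\mu)=\infty$, every uniformly bounded Cauchy sequence in $L_1(\mu)$ has a limit in $B(S,\mathcal E)$.
\end{lem}

\begin{proof}
Let $\mathcal H$ be the set of measurable $g'$ such that $g_1\le g'\le h$ and $\mu(g_m>g')=0$ for all $m$. It contains $h$ and is closed under finite minima. Take a decreasing sequence $h_m\in\mathcal H$ with $\mu(h_m)\to\inf_{g'\in\mathcal H}\mu(g')$, and let $g=\sup_m(g_m\wedge h_m)$. Then $g\in\mathcal H$. Since $g\le g_m\vee h_m$, one has $\mu(g)\le\mu(h_m)$ for all $m$. So $g$ minimizes the integral over $\mathcal H$.

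Fix $\epsilon>0$ and consider the decreasing sets $A_m=\{g_m\le g-\epsilon\}$. If $\mu(N\setminus A_m)=0$ for all $m$, then $g-\epsilon1_{N\cap A_1}\in\mathcal H$, and minimality gives $\mu(N)=0$. It follows that $\bigcap_mA_m$ is null, and that this set, $A_1^c$ and the sets $A_m\setminus A_{m+1}$ form a dense partition. Its defect is $\lim_m\mu(A_m)$. If this limit is $0$ for every $\epsilon$, the first alternative holds. Otherwise, for some $\epsilon$ the limit is at least $\kappa(\mu)$, and the second alternative holds because $g\le h$.

Finally, suppose $\kappa(\mu)=\infty$, so that only the first alternative is possible. It is enough to treat $\abs{f_m}\le1$ with $\mu(\abs{f_{m+1}-f_m})\le2^{-m}$. Let $F_m$ be the $L_1$-limit of $f_m\vee\ldots\vee f_l$ as $l\to\infty$. Then $\abs{F_m}\le1$, $\mu(\abs{F_m-f_m})\le2^{1-m}$, and $F_m$ is at distance $0$ from $F_1\wedge\ldots\wedge F_m$. The last sequence converges, by the first part applied to its negative.
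\end{proof}

The next lemma is the basic counterexample.

\begin{lem}\label{lottery}
Suppose $\mu_1$ has infinite range and some partition of $\Omega_2$ has positive defect. Then there is $\Delta\in\mathcal A$ such that no cost satisfying
$$\sup_\Delta c<\inf_{\Delta^c}c$$
has a potential. If the partition is dense, no such cost has a weak potential.
\end{lem}

\begin{proof}
Let $\delta$ be the defect. Take infinitely many disjoint sets of positive $\mu_1$-mass and divide them into more than $1/\delta$ infinite families. One family, say $E_1,E_2,\ldots$, has union of mass less than $\delta$. Let $E_0$ be the complement of this union. The masses of the cells of the given partition form a convergent series with sum $1-\delta$. So, by merging finite blocks of consecutive cells, we obtain a partition $F_0,F_1,\ldots$ of $\Omega_2$ with
$$\mu_2(F_k)<\mu_1(E_k)\qquad\text{for every }k\ge0.$$
It is dense if the given partition is. Define $\Delta=\bigcup_{k\ge0}\{\pi_1\in E_k,\ \pi_2\in F_k\}$.

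Suppose $a=\sup_\Delta c<b=\inf_{\Delta^c}c$. Let $f$ be a potential and $P$ an optimal coupling. Put $s_i=\sup f_i$ and $t_k=\sup_{E_k}f_1$. The event $\{\pi_1\in E_k,\ \pi_2\notin F_k\}$ lies in $\Delta^c$ and has positive $P$-mass. By \eqref{slack},
\begin{equation}\label{high}
t_k+s_2+\sum_{i>2}s_i\ge b.
\end{equation}
On the other hand, $f\le a$ on $\Delta$, whence
\begin{equation}\label{low}
t_k+\sup_{F_k}f_2+\sum_{i>2}s_i\le a.
\end{equation}
Thus $f_2\le s_2-(b-a)$ on each $F_k$, contrary to the definition of $s_2$.

If $f$ is a weak potential, use essential suprema instead. Then \eqref{high} is still true, and \eqref{low} follows from \eqref{rect} whenever $\mu_2(F_k)>0$. Hence the non-null set $\{f_2>s_2-(b-a)/2\}$ meets each $F_k$ in a null set. This is impossible for a dense partition.
\end{proof}

In the positive direction, the delicate case is the following.

\begin{lem}\label{semi}
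Let $\beta=\sum_{i\ge2}\beta(\mu_i)$. If $\beta=0$, every cost has a potential. If $\beta<1$ and $\beta\le\kappa(\mu_1)$, every cost has a weak potential.
\end{lem}

\begin{proof}
For $i\ge2$, the f.a.p.\ $\mu_i$ has finite range and at least one regular atom. Let $G_i$ be the union of its irregular atoms. Consider the finite dimensional space of functions $\phi=\oplus_{i\ge2}\phi_i$, where $\phi_i$ is constant on each atom and vanishes on one fixed regular atom. Let $\mathcal G(\phi)$ be the set of $g\in B(\Omega_1,\mathcal A_1)$ such that
$$g\oplus\phi\le c\quad\text{on }\Omega_1\times A_2\times\ldots\times A_n,\quad\text{for some }A_i\text{ with }\mu_i(A_i)=1.$$
This set is closed under finite maxima. Define
$$\Psi(\phi)=\sup_{g\in\mathcal G(\phi)}\mu_1(g)+\sum_{i\ge2}\mu_i(\phi_i).$$
Clearly $\Psi\le v(c)$. For $i\ge2$ and $\epsilon>0$, each $f_i\in B(\Omega_i,\mathcal A_i)$ is, off a null set, within $\epsilon$ of a function constant on atoms. So \eqref{dual} gives $\sup\Psi=v(c)$. Moreover, $\Psi$ is Lipschitz and
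$$\Psi(\phi)\le1-\sum_{i\ge2}\bigl(\max\phi_i-\mu_i(\phi_i)\bigr),$$
which tends to $-\infty$ as $\phi\to\infty$. Hence the maximizers of $\Psi$ form a non-empty compact set. Choose a maximizer $\phi$ for which $\sum_{i\ge2}\mu_i(\phi_i1_{G_i})$ is smallest.

Intersect each regular atom of $\mu_i$ with the class carrying its mass, and let $C_i$ be the union of these intersections. The function
$$h(\omega_1)=\min\{c(\omega_1,y)-\phi(y):y\in C_2\times\ldots\times C_n\}$$
is the minimum of finitely many measurable functions, and $g\le h$ for all $g\in\mathcal G(\phi)$. If $\beta=0$, then $\mu_i(C_i)=1$ and $h\in\mathcal G(\phi)$. In this case, $h\oplus\phi$ becomes a potential once each $\phi_i$ is made sufficiently negative off $C_i$.

Let $\beta>0$. Take an increasing sequence $g_m\in\mathcal G(\phi)$ with $T(g_m\oplus\phi)\to v(c)$. If $g_m\to g$ in $L_1(\mu_1)$, then $g\oplus\phi$ is a weak potential, since
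$$Q\bigl((g\oplus\phi-c)^+\bigr)\le\mu_1(\abs{g-g_m})\qquad\text{for all }Q\in M\text{ and all }m.$$
Otherwise, take $\epsilon$ from Lemma \ref{mono} and put
$$\phi_i'=\phi_i-\epsilon1_{G_i},\qquad g_m'=(g_m+\epsilon)\wedge h.$$
Then $g_m'\in\mathcal G(\phi')$. Indeed, $g_m'\oplus\phi'\le g_m\oplus\phi$ where some $\pi_i\in G_i$, while $g_m'\oplus\phi'\le h\oplus\phi\le c$ on $\Omega_1\times C_2\times\ldots\times C_n$. Since $\mu_1(g_m')\ge\mu_1(g_m)+\epsilon\kappa(\mu_1)$, we get
$$\Psi(\phi')\ge v(c)+\epsilon\bigl(\kappa(\mu_1)-\beta\bigr)\ge v(c).$$
So $\phi'$ is a maximizer, and it lowers $\sum_{i\ge2}\mu_i(\phi_i1_{G_i})$ by $\epsilon\beta>0$. This contradicts the choice of $\phi$.
\end{proof}

\begin{thm}\label{strong}
Every cost has a potential if and only if there are no $i\ne j$ such that $\mu_i$ has infinite range and $\mu_j$ is not $\sigma$-additive. If such $i,j$ exist, there is $A\in\mathcal A$ such that no cost $c$ with $\sup\abs{c-1_A}<1/2$ has a potential.
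\end{thm}

The radius $1/2$ is the best possible, since the constant cost $1/2$ has a potential.

\begin{proof}
If such $i,j$ exist, relabel them $1,2$ and apply Lemma \ref{lottery} with $A=\Delta^c$. Suppose they do not exist. If at least two marginals have infinite range, all marginals are $\sigma$-additive and Kellerer's theorem applies. (It is also the case $J=\emptyset$ of Theorem \ref{cost}, whose proof does not use this section.) If exactly one marginal has infinite range, the others are $\sigma$-additive with finite range, and Lemma \ref{semi} applies with $\beta=0$.

Suppose finally that all marginals have finite range. Along a subsequence of a maximizing sequence, the conditional means of $f_i^m$ on the atoms converge. The limits define $\phi=\oplus_i\phi_i$, with $\phi_i$ constant on atoms, $\abs{\phi_i}\le1$ and $T(\phi)=v(c)$. For every $m$, some term of the sequence has each component within $1/m$ of $\phi_i$ off a null set. Hence there are sets $\Omega_i=A_i^1\supset A_i^2\supset\ldots$ of mass $1$ such that
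$$\phi\le c+n/m\quad\text{on }A^m=A_1^m\times\ldots\times A_n^m.$$
Let $e_i(\omega_i)=\inf\{n/m:\omega_i\in A_i^m\}$, so that $\mu_i(e_i)=0$. If $\omega\in A^m\setminus A^{m+1}$, then $e_i(\omega_i)=n/m$ for some $i$. If $\omega\in\bigcap_mA^m$, then $\phi(\omega)\le c(\omega)$. Therefore $\oplus_i(\phi_i-e_i)$ is a potential.
\end{proof}

\begin{thm}\label{weak}
Every cost has a weak potential if and only if condition \eqref{crit} holds.
\end{thm}

\begin{proof}
The cells of a dense partition cannot all be null, so its defect is less than $1$.

Assume \eqref{crit}. If $\kappa(\mu_i)<\infty$ for some $i$, then $\kappa(\mu_i)<1$ and Lemma \ref{semi} applies after relabelling. Suppose instead that $\kappa(\mu_i)=\infty$ for all $i$. A maximizing sequence is bounded in the Hilbert space obtained by completing $\prod_iB(\Omega_i,\mathcal A_i)$ under the seminorm $(\sum_i\mu_i(f_i^2))^{1/2}$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails form a Cauchy maximizing sequence $(f^m)$. By Lemma \ref{mono}, $f_i^m\to f_i$ in $L_1(\mu_i)$ for some bounded $f_i$. Then $T(f)=v(c)$, and $Q((f-c)^+)\le\sum_i\mu_i(\abs{f_i-f_i^m})\to0$ for each $Q\in M$.

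Conversely, suppose \eqref{crit} fails, say for $i=1$. There is a dense partition $F_1,F_2,\ldots$ of $\Omega_1$ whose defect $\delta$ satisfies
$$0<\delta<1\wedge\sum_{i\ge2}\beta(\mu_i).$$
If one of $\mu_2,\ldots,\mu_n$ has infinite range, Lemma \ref{lottery} provides a cost without weak potentials. So assume they all have finite range.

Let $N_1=k$ on $F_k$. For $i\ge2$, take a measurable $N_i:\Omega_i\to\{0,1,\ldots\}$ such that $\mu_i(N_i\ge1)=\beta(\mu_i)$ and $\mu_i(N_i=k)=0$ for all $k\ge1$. Define
$$c(\omega)=\begin{cases}0&\text{if }1\le N_i(\omega_i)\le N_1(\omega_1)\text{ for some }i\ge2,\\1&\text{otherwise.}\end{cases}$$
For each $Q\in M$ and each $k$, one has $Q(c=0,\ N_1\le k)=0$. Hence $v(c)\ge1-\delta$.

We now build an optimal coupling. Write $\mu_1=\sigma+\lambda$, where $\sigma=\sum_k\mu_1(\cdot\cap F_k)$. Then $\lambda\ge0$ has mass $\delta$ and vanishes on each $F_k$. Let $H$ be the subset of $\Omega_2\times\ldots\times\Omega_n$ on which some $N_i$ is positive. Finitely many events with prescribed probabilities can be coupled so as to be disjoint or to cover the space. Taking conditional products, we obtain a coupling $R$ of $\mu_2,\ldots,\mu_n$, defined on the power set, with
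$$R(H)=1\wedge\sum_{i\ge2}\beta(\mu_i)>\delta.$$
Let $R_H=R(\cdot\mid H)$ and
$$P=\lambda\times R_H+(1-\delta)^{-1}\,\sigma\times(R-\delta R_H),$$
where in each product the inner integral is the one in $\omega_1$. Then $P\in M$. For $y\in H$, the function $c(\cdot,y)$ vanishes outside finitely many $F_k$. Thus $(\lambda\times R_H)(c)=0$, so that $P(c)\le1-\delta$ and $P$ is optimal.

Suppose $f$ is a weak potential and let $t=R_H(\oplus_{i\ge2}f_i)$. Since $R-\delta R_H\ge(R(H)-\delta)R_H$, relation \eqref{slack} shows that $\abs{c-f}$ has integral $0$ under both $\sigma\times R_H$ and $\lambda\times R_H$. For measurable $A\subset F_k$, integrating $f-c$ over $\{\pi_1\in A\}$ under $\sigma\times R_H$ gives $\mu_1((f_1+t-1)1_A)=0$. So each set $\{\abs{f_1+t-1}>\epsilon\}$ meets every $F_k$ in a null set. Since the partition is dense, $\mu_1(\abs{f_1+t-1})=0$. But then
$$0=(\lambda\times R_H)(c)=(\lambda\times R_H)(f)=\lambda(f_1+t)=\delta,$$
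a contradiction.
\end{proof}

\subsection{Two examples}
In both examples, $n=2$ and $\Omega_1=\Omega_2=\mathbb N$.

\begin{ex}
Let $U$ be a diffuse $0$--$1$ valued f.a.p.\ and
$$\mu_1=(1-s)\rho+sU,\qquad\mu_2=(1-t)\delta_1+tU,$$
where $0<s<1$ and $0\le t\le1$. Under $\mu_1$, every partition is dense and has defect $0$ or $s$. Thus $\kappa(\mu_1)=s$, while $\beta(\mu_2)=t$. Also, $\kappa(\mu_2)=\infty$, since a dense partition has at most two non-null cells and the union of its other cells is null. Therefore, every cost has a potential if and only if $t=0$, and every cost has a weak potential if and only if $t\le s$.
\end{ex}

\begin{ex}
If $L_1(\mu)$ is complete, then $\kappa(\mu)=\infty$. In fact, for a dense partition $(F_k)$, the indicators of $F_1\cup\ldots\cup F_m$ form a Cauchy sequence. By density, their limit is at distance $0$ from the constant $1$, so the defect is $0$. By \cite{BFPR}, asymptotic density has an extension $\mu$ to all subsets of $\mathbb N$ with $L_1(\mu)$ complete. For $\mu_1=\mu_2=\mu$, every cost has a weak potential, and yet (ii) fails on a non-empty uniformly open set of costs.
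\end{ex}

\section{Costs which have potentials for all marginals}

Fix $J\subset I$ and let $K=I\setminus J$. Write $\omega=(x,y)$ with $x\in\Omega_K=\prod_{i\in K}\Omega_i$ and $y\in\prod_{j\in J}\Omega_j$. An empty product is a single point. For $j\in J$, let $X_j$ be the compact space of all ultrafilters on the set $\Omega_j$. Bounded functions on $\Omega_j$ are identified with their continuous extensions to $X_j$. For $u\in Y=\prod_{j\in J}X_j$, the notation $A\in u$ means that $A=\prod_{j\in J}A_j$ with $A_j\in u_j$.

We need two lemmas.

\begin{lem}\label{limits}
Suppose $c$ has no $J$-ladder. Fix $u\in Y$ and an enumeration $j_1,\ldots,j_r$ of $J$, and let
$$c_0(x)=\lim_{y_{j_1}\to u_{j_1}}\ldots\lim_{y_{j_r}\to u_{j_r}}c(x,y).$$
For every non-empty rectangle $R\subset\Omega_K$ and every $g=\oplus_{i\in K}g_i$ with the $g_i$ bounded,
\begin{equation}\label{swap}
\inf_{x\in R}\{c_0(x)-g(x)\}=\sup_{A\in u}\ \inf_{(x,y)\in R\times A}\{c(x,y)-g(x)\}.
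\end{equation}
\end{lem}

\begin{proof}
The inequality $\ge$ is clear. Suppose the right side is less than $a'$ and the left side is greater than $b'$, where $a'<b'$. Split $R$ into finitely many rectangles on which the oscillation of $g$ is less than $b'-a'$. The sets $A\in u$ are closed under finite intersections. So, for one of these rectangles $R'$, the infimum of $c-g$ over $R'\times A$ is less than $a'$ for all $A\in u$. Put $a=a'+\sup_{R'}g$ and $b=b'+\inf_{R'}g$. Then
$$a<b,\qquad c_0>b\text{ on }R',\qquad\inf_{R'\times A}c<a\text{ for all }A\in u.$$

Let $c_s(x,y_{j_1},\ldots,y_{j_s})$ be obtained by taking only the innermost $r-s$ limits, so that $c_r=c$. We choose $\omega^1,\omega^2,\ldots$ recursively, with $K$-components in $R'$ and $c(\omega^k)<a$. Call a point $((\omega_i^{k_i})_{i\in K},\omega_{j_1}^{k_{j_1}},\ldots,\omega_{j_s}^{k_{j_s}})$ {\em $s$-admissible} if $\max_{i\in K}k_i<k_{j_1}<\ldots<k_{j_s}$. We require $c_s>b$ at all $s$-admissible points, for $0\le s\le r$. For $s=0$ this is automatic, since $R'$ is a rectangle.

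Suppose $\omega^1,\ldots,\omega^k$ have been chosen, where $k\ge0$. For $1\le s\le r$, they yield finitely many $(s-1)$-admissible points $w$, and $c_{s-1}(w)>b$ for each of them. Hence the set
$$A_{j_s}=\{t\in\Omega_{j_s}:c_s(w,t)>b\text{ for all such }w\}$$
belongs to $u_{j_s}$. Choose $\omega^{k+1}\in R'\times\prod_{j\in J}A_j$ with $c(\omega^{k+1})<a$. The requirement is preserved, and for $s=r$ it says that $(\omega^k)$ is a $J$-ladder. This is a contradiction.
\end{proof}

The second lemma isolates the argument behind Simons' inequality \cite{SIM}; we follow the proof in \cite{OJA}. Let $\mathcal P_m$ be the set of probability measures on $\mathbb N$ carried by $\{m,m+1,\ldots\}$.

\begin{lem}\label{simons}
Let $V:\mathcal P_1\to[b,1]$ be convex and $\epsilon>0$. There are $p\in\mathcal P_1$ and $q_m\in\mathcal P_m$, $m\ge1$, with the following property. If a bounded function $s$ on $\mathbb N$ satisfies $p(s)=V(p)$ and $q(s)\le V(q)$ for all $q\in\mathcal P_1$, then $q_m(s)\ge b-\epsilon$ for all $m$.
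\end{lem}

\begin{proof}
Extend $V$ to finite measures by positive homogeneity, which preserves convexity. Let $p_0=0$ and $p_m=p_{m-1}+2^{-m}r_m$, where $r_m\in\mathcal P_m$ is chosen so that
$$V(p_m)\le\inf_{q\in\mathcal P_m}V(p_{m-1}+2^{-m}q)+\epsilon4^{-m}.$$
Put $p=\lim_mp_m$ and $q_m=2^{m-1}(p-p_{m-1})\in\mathcal P_m$. Taking $q=q_m$ and using convexity,
$$V(p_m)\le\tfrac12V(p_{m-1})+\tfrac12V(p)+\epsilon4^{-m}.$$
Thus $d_m=2^m(V(p)-V(p_m))$ satisfies $d_m\ge d_{m-1}-\epsilon2^{-m}$ and $d_0\ge b$. For $s$ as in the statement, $q_m(s)\ge d_{m-1}\ge b-\epsilon$.
\end{proof}

\begin{thm}\label{cost}
For a cost $c$ and a set $J\subset I$, the following are equivalent.
\begin{itemize}
\item[(a)] $c$ has no $J$-ladder.
\item[(b)] $c$ has a potential for all f.a.p.'s $\mu_1,\ldots,\mu_n$ such that $\mu_i$ is $\sigma$-additive for each $i\notin J$.
\item[(c)] $c$ has a weak potential for all such $\mu_1,\ldots,\mu_n$.
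\end{itemize}
\end{thm}

\begin{proof}
(a) $\Rightarrow$ (b). For $x\in\Omega_K$ and $u\in Y$, define
$$\bar c(x,u)=\sup_{A\in u}\inf_{y\in A}c(x,y).$$
This function extends $c$. By Lemma \ref{limits} with $R=\{x\}$, it equals the iterated limit of $c(x,\cdot)$ in any order. Taking the limit in $y_j$ outermost shows that $\bar c$ is continuous in $u_j$. Taking it innermost shows that $\bar c$ depends on $u_j$ only through $u_j\cap\mathcal A_j$.

Let $X_i=\Omega_i$ for $i\in K$. For $j\in J$, extend $\mu_j$ to the power set and regard it as a Radon probability measure on $X_j$. Now all the $\mu_i$ are $\sigma$-additive on the spaces $X_i$. Take a maximizing sequence $(f^m)$ for the original problem. By Mazur's lemma in $\prod_iL_2(X_i,\mu_i)$, we may assume that $f_i^m$ converges $\mu_i$-a.s.\ on $X_i$ for each $i$. Since $f^m\le\bar c$ on $\prod_iX_i$, the functions $g_i=\liminf_mf_i^m$ satisfy
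\begin{equation}\label{ext}
\oplus_{i\in I}g_i\le\bar c\qquad\text{and}\qquad\sum_i\mu_i(g_i)\ge v(c).
\end{equation}
For each $j\in J$ in turn, replace $g_j$ by the bounded function
\begin{equation}\label{transform}
u_j\mapsto\inf\Bigl\{\bar c(z)-\sum_{i\ne j}g_i(z_i):z\in\prod_iX_i,\ z_j=u_j\Bigr\}.
\end{equation}
The new $g_j$ is an infimum of continuous functions, hence upper semicontinuous, and it depends only on $u_j\cap\mathcal A_j$. Each replacement increases $g_j$ and preserves \eqref{ext}. At the end, every $g_j$, $j\in J$, still equals \eqref{transform}. Indeed, later replacements can only decrease that infimum, while \eqref{ext} keeps it above $g_j$.

By Lemma \ref{limits} with $R=\Omega_K$, the function
$$G(u)=\inf_{x\in\Omega_K}\Bigl\{\bar c(x,u)-\sum_{i\in K}g_i(x_i)\Bigr\}$$
equals the right side of \eqref{swap}. It is thus lower semicontinuous on $Y$, because the sets $\{u:A\in u\}$ are open. Now $g_j(u_j)$ is the infimum of the lower semicontinuous function $G(u)-\sum_{l\in J\setminus\{j\}}g_l(u_l)$ over the compact space $\prod_{l\in J\setminus\{j\}}X_l$. So $g_j$ is lower semicontinuous, and hence continuous. Since it depends only on $u_j\cap\mathcal A_j$, the Stone--Weierstrass theorem places it in the closed subalgebra $B(\Omega_j,\mathcal A_j)$ of $C(X_j)$. By \eqref{ext}, the restriction of $\oplus_ig_i$ to $\Omega$ is a potential.

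(b) $\Rightarrow$ (c) is obvious.

(c) $\Rightarrow$ (a). Assume (c), and suppose $(\omega^k)$ is a $J$-ladder with constants $a<b$. Relabel the indices so that $K$ precedes $J$ and $j_1<\ldots<j_r$. We reach a contradiction in four steps.

{\em Step 1: reduction to $\mathbb N^n$.} Let $\theta_i(k)=\omega_i^k$, let $\theta:\mathbb N^n\to\Omega$ be the product map, and put $c'=c\circ\theta$. We claim that $c'$ satisfies (c). Given marginals $\nu_i$ on $\mathbb N$ which are $\sigma$-additive outside $J$, let $\mu_i=\nu_i\circ\theta_i^{-1}$. If $\oplus_ig_i\le c'$ and $\abs{g_i}\le1$, define
$$h_i(t)=\sup\{g_i(k):\theta_i(k)\text{ is in the class of }t\},$$
with $h_i(t)=-n$ if there is no such $k$. Then $h_i$ is measurable, $\oplus_ih_i\le c$ and $\mu_i(h_i)\ge\nu_i(g_i)$. By \eqref{dual}, $v(c)\ge v(c')$. Moreover, $\theta$ maps couplings of the $\nu_i$ to couplings of the $\mu_i$. Hence the two values agree, and $f\circ\theta$ is a weak potential for $c'$ whenever $f$ is one for $c$. This proves the claim.

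So we may assume $\Omega=\mathbb N^n$ and $\omega^k=(k,\ldots,k)$. Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification and $Z=\mathbb N^K\times\overline{\mathbb N}^J$. For $z\in Z\setminus\mathbb N^n$, denote by $z^k$ the point obtained by changing the first infinite coordinate of $z$ to $k$. Fix a free ultrafilter on $\mathbb N$ and, with limits taken along it, define recursively
\begin{equation}\label{iter}
\hat c=c\text{ on }\mathbb N^n,\qquad\hat c(z)=\lim_k\hat c(z^k)\text{ on }Z\setminus\mathbb N^n.
\end{equation}
There are countably many such limits, so they are all ordinary limits along one subsequence. A subsequence of a ladder is a ladder, and the claim applies to it. We may therefore assume that the limits in \eqref{iter} are ordinary ones. By \eqref{ladder},
\begin{equation}\label{far}
\hat c(x,\infty,\ldots,\infty)\ge b\qquad\text{for all }x\in\mathbb N^K.
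\end{equation}

{\em Step 2: semicontinuity.} For $z\in\overline{\mathbb N}^n$, let $c_*(z)=\sup_O\inf_{O\cap\mathbb N^n}c$, where $O$ ranges over the neighborhoods of $z$. We show that $c_*\ge\hat c$ on $Z$, by induction on the number of infinite coordinates. If there are none, both sides equal $c(z)$.

Let $j\in J$ be the first infinite coordinate of $z$. Take points $w^l\in\mathbb N^n$ with $w^l\to z$ and $c(w^l)\to c_*(z)$. Let $Q$ be the setwise limit of the point masses at $w^l$ along a free ultrafilter. Then $Q(c)=c_*(z)$. The marginals $U_i$ of $Q$ are $0$--$1$ valued; $U_i$ is the point mass at $z_i$ if $z_i<\infty$, and is diffuse otherwise. Put
$$\mu_j=(U_j+\rho)/2,\qquad\mu_i=U_i\text{ for }i\ne j.$$
By (c), there is a weak potential $f$ for these marginals. Let $P$ be optimal and $P_k=P(\cdot\mid\pi_j=k)$. For $i\ne j$, the $i$-th marginal of $P_k$ is $U_i$, since $U_i$ is $0$--$1$ valued. In particular, $P_k$ gives mass $1$ to each neighborhood of $z^k$. By \eqref{slack} and the induction hypothesis,
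$$f_j(k)+\sum_{i\ne j}U_i(f_i)=P_k(f)=P_k(c)\ge c_*(z^k)\ge\hat c(z^k).$$
Integrating in $k$ with respect to $U_j$ gives $Q(f)\ge\hat c(z)$. On the other hand, $Q/2$ is dominated by an element of $M$, so that $Q(f)\le Q(c)=c_*(z)$. This completes the induction.

{\em Step 3: a family of marginals.} Choose $\eta\in(0,1/n)$ such that $b'=(1-n\eta)b>a$. For $p\in\mathcal P_1$ and a diffuse f.a.p.\ $\lambda$, consider
\begin{equation}\label{family}
\mu_i=(1-\eta)p+\eta\rho\ \ (i\in K),\qquad\mu_j=(1-\eta)\lambda+\eta\rho\ \ (j\in J).
\end{equation}
Let $\Gamma(p)$ be the set of probability measures on the countable set $Z$ whose marginals are given by \eqref{family} with $\delta_\infty$ in place of $\lambda$. We claim that, whatever $\lambda$ is,
\begin{equation}\label{value}
v(c)=V(p),\qquad\text{where }V(p)=\inf_{\gamma\in\Gamma(p)}\gamma(\hat c).
\end{equation}
For $z\in Z$, let $P_z$ be the product whose $i$-th factor is $\delta_{z_i}$ if $z_i<\infty$ and $\lambda$ otherwise, with the coordinates integrated from last to first. By \eqref{iter}, $P_z(c)=\hat c(z)$. Thus, for $\gamma\in\Gamma(p)$, the f.a.p.\ $\sum_z\gamma\{z\}P_z$ belongs to $M$ and has cost $\gamma(\hat c)$. Conversely, each $P\in M$ acts on $C(\overline{\mathbb N}^n)$, and so defines some $\gamma\in\Gamma(p)$ by the Riesz theorem. The lower semicontinuous function $c_*$ is an increasing limit of continuous functions, each bounded by $c$ on $\mathbb N^n$. Hence $P(c)\ge\gamma(c_*)\ge\gamma(\hat c)$ by Step 2. This proves \eqref{value}.

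The function $V$ is convex. Under any $\gamma\in\Gamma(p)$, all coordinates in $J$ are infinite with probability at least $1-n\eta$. So $V\ge b'$ by \eqref{far}.

{\em Step 4: the contradiction.} Apply Lemma \ref{simons} to $V$, with $\epsilon<b'-a$, to obtain $p$ and $(q_m)$. Let $\lambda$ be the setwise limit of $(q_m)$ along a free ultrafilter; it is diffuse. By (c), there is a weak potential $f$ for the marginals \eqref{family}. These marginals charge every point, so $f\le c$ everywhere by \eqref{rect}. Define
$$s(k)=(1-\eta)\sum_{i\in K}f_i(k)+(1-\eta)\sum_{j\in J}\lambda(f_j)+\eta\sum_{i\in I}\rho(f_i).$$
For $q\in\mathcal P_1$, the number $q(s)$ is $T(f)$ computed for the marginals \eqref{family} with $q$ in place of $p$. By \eqref{value}, $q(s)\le V(q)$, with equality for $q=p$. Lemma \ref{simons} gives $q_m(s)\ge b'-\epsilon$ for all $m$, and so $\lambda(s)>a$. However, $\sum_{i\in I}f_i(k)\le c(k,\ldots,k)\le a$ for all $k$, whence
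$$\lambda(s)=\bigl((1-\eta)\lambda+\eta\rho\bigr)\Bigl(\sum_{i\in I}f_i\Bigr)\le a.$$
This is the desired contradiction.
\end{proof}

Condition (a) is not symmetric between minimization and maximization. Asking for both leads to a class used for another purpose in \cite{RIGO}. Let $C(\mathcal R)$ be the uniform closure of the linear span of the indicators of measurable rectangles.

\begin{cor}
The costs $c$ and $\sup c-c$ both have potentials for all f.a.p.'s $\mu_1,\ldots,\mu_n$ if and only if $c\in C(\mathcal R)$.
\end{cor}

\begin{proof}
Let $c\in C(\mathcal R)$ and $a<b$. Then $\Omega$ is a finite union of rectangles on which the oscillation of $c$ is less than $b-a$. Any sequence visits one of them infinitely often, so neither cost has an $I$-ladder. Conversely, suppose neither has one. By Lemma \ref{limits}, the iterated limit of $c$ is both lower and upper semicontinuous on $\prod_iX_i$. As shown above, it depends on each $u_i$ only through $u_i\cap\mathcal A_i$. The Stone--Weierstrass theorem gives $c\in C(\mathcal R)$.
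\end{proof}

The criterion is easy to apply to familiar costs.

\begin{ex}
Let $n=2$, let $\Omega_1=\Omega_2$ be a bounded separable metric space with its Borel sets, and let $c$ be a positive power of the distance. For each $J\ne\emptyset$, statement (b) holds if and only if the space is totally bounded. Indeed, total boundedness gives $c\in C(\mathcal R)$, while a uniformly separated sequence $(x_k)$ gives the ladder $(x_k,x_k)$.

In general the answer depends on $J$. Take $c=1(\pi_1\le\pi_2)$ on $\mathbb N^2$. The points $(k+1,k)$ form a $\{2\}$-ladder. A $\{1\}$-ladder $(x_k,y_k)$ would satisfy $y_{k+1}<x_{k+1}\le y_k$, which is impossible in $\mathbb N$. So a potential always exists if $\mu_2$ is $\sigma$-additive, but not always if only $\mu_1$ is.
\end{ex}

\begin{ex}\label{pair}
Let $\Omega_i=\mathbb R^d$ with its Borel sets, and
$$c(\omega)=\sum_{i<j}\varphi(\omega_i-\omega_j),$$
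where $\varphi\ge0$ is continuous and has a finite limit $\varphi(\infty)$ at infinity. For each $J\ne\emptyset$, statement (b) holds if and only if $\varphi\ge\varphi(\infty)$. Thus it holds for the repulsive interaction $1\wedge\abs{x}^{-1}$ and fails for the attractive one $1\wedge\abs{x}^2$.

To see this, suppose $\varphi\ge\varphi(\infty)$. Given $(\omega^k)$, pass to a subsequence along which $\omega_i^k\to z_i\in\mathbb R^d\cup\{\infty\}$ for each $i$. In either order, the iterated limit of $\varphi(\omega_i^k-\omega_j^l)$ is $\varphi(z_i-z_j)$ if both points are finite, and $\varphi(\infty)$ otherwise. In both cases it is at most $\liminf_k\varphi(\omega_i^k-\omega_j^k)$. Summing over $i<j$ shows that $(\omega^k)$ is not a ladder.

Conversely, suppose $\varphi(w)<\varphi(\infty)$. Fix a unit vector $e$ and indices $p<q$, at least one of them in $J$. Let $\omega_i^k=i(2n)^ke$ for $i\ne p$ and $\omega_p^k=\omega_q^k+w$. When all $k_i$ are large, each summand of $c(\omega_1^{k_1},\ldots,\omega_n^{k_n})$ is close to $\varphi(\infty)$, except that the $(p,q)$ summand equals $\varphi(w)$ if $k_p=k_q$. Hence a tail of $(\omega^k)$ is a $J$-ladder.
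\end{ex}

Two comments on scope remain. First, \cite{RIGO} proves (ii) for all non-negative measurable $c$ dominated by an element of $L$. Our counterexamples belong to that class, but our positive results are asserted only for bounded costs. Second, an approximate form of (ii) survives for all marginals. By \eqref{dual}, $P\in M$ is optimal if and only if, for each $\epsilon>0$, some $f\in L_b$ satisfies $f\le c$ and $P(c-f)<\epsilon$. Theorems \ref{strong} and \ref{cost} describe when $f$ can be chosen independently of $\epsilon$.

\end{document}
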